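# Chaining and Upper Large Deviations for Cheeger and Ratio Graph Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many points must be added to a data cloud so that it no longer has a good balanced cut, and how unlikely a random sample is to have no good cut by itself. We consider Cheeger and ratio cuts of proximity graphs with $n$ vertices and connectivity radius $\varepsilon$. Raising the optimal cut value by a fixed factor takes order $n\sqrt\varepsilon$ additional points in dimension two, $n\varepsilon\log(1/\varepsilon)$ in dimension three, and $n\varepsilon$ in higher dimensions. The same number suffices to make an essentially arbitrary partition optimal. We also find the speed of the upper large deviations in every dimension. For planar random geometric graphs we obtain the exact asymptotics of both quantities. They are given by a continuum problem in which the domain is reinforced by a network whose cost is the square root of its capacity.

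## 1. Introduction

Clustering by balanced graph cuts is valued for its robustness. Single linkage merges two clusters as soon as a chain of points joins them, while a cut functional counts edges and pays almost nothing to sever the chain. The consistency theorem of García Trillos, Slepčev, von Brecht, Laurent and Bresson [11] gives this a geometric meaning: the optimal Cheeger and ratio cuts of a large sample converge to optimal cuts of the underlying measure.

The number of edges in a chain, however, is quadratic in its density. A dense chain can be expensive to sever and still contain a vanishing fraction of the data. In this paper we ask how much of a chaining effect balanced cuts retain. How many well placed points does it take to block every good cut? How likely is it that the sample contains such points by chance?

**Background on consistency and deviations of graph cuts.** Following work of Arias-Castro, Pelletier and Pudlo [4], consistency was proved in [11] using the $\Gamma$-convergence results of [10]. Müller and Penrose [15] extended it to all radii with $n\varepsilon^d\gg\log n$. García Trillos, Murray and Thorpe [9] obtained convergence rates on closed manifolds. The exponential rate that their Theorem 2.2 provides for a deviation of order one is at most of order $n\varepsilon^{(d+1)/2}$. Wan and Meilă [16] introduced breakdown points for properties of a given graph.

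Dembin and Théret [7] showed that upper deviations of lattice maximal flows with bounded capacities have volume order. Hirsch and Nam [13] studied deviations of the isoperimetric constant in planar percolation. Closest in spirit is the work of Chatterjee and Harel [6], who showed that a random geometric graph acquires too many edges by forming one clique. A single clique does not raise the optimal cut, because cuts go around it. What does raise it is a branching network of cliques, of the kind studied in branched transport [5, 12, 17]. To our knowledge neither question above has been considered for graph cuts on data clouds.

### 1.1. Graph partitioning

Let $X_n$ consist of $n$ independent samples of a probability measure $d\nu=\rho\,dx$ on a domain $D\subset\mathbb R^d$. Given a kernel $\eta$ and a radius $\varepsilon=\varepsilon_n$, set, for finite $V\subset D$ and $u:V\to\mathbb R$,

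$$E_V(u)=\frac1{n^2\varepsilon^{d+1}}\sum_{\{x,y\}\subset V}\eta\Big(\frac{|x-y|}{\varepsilon}\Big)|u(x)-u(y)|,\qquad h(V)=\min_{\emptyset\ne Y\subsetneq V}\frac{E_V(\mathbf 1_Y)}{\operatorname{bal}(\#Y/\#V)} .$$

Here $\operatorname{bal}(s)=\min(s,1-s)$ for the Cheeger cut and $\operatorname{bal}(s)=2s(1-s)$ for the ratio cut. All results hold for both.

### 1.2. Continuum partitioning

Let $\sigma=\frac12\int_{\mathbb R^d}\eta(|x|)|x_1|\,dx$ and $TV(u)=\int_D\rho^2\,d|Du|$. By [11, 15], almost surely

$$h(X_n)\to h_0:=\min_{0<\nu(A)<1}\frac{\sigma\,TV(\mathbf 1_A)}{\operatorname{bal}(\nu(A))}.$$

### 1.3. Blocking the good cuts

For $t>h_0$ let

$$M_n(t)=\min\{\#Z:\ Z\subset D\setminus X_n,\ h(X_n\cup Z)\ge t\}.$$

**Informal statement of the main results.** *For every $t>h_0$ we have $M_n(t)\asymp m_n$ and $-\log\mathbb P(h(X_n)\ge t)\asymp s_n$, where*

| | $d=2$ | $d=3$ | $d\ge4$ |
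|---|---|---|---|
| $m_n$ | $n\sqrt\varepsilon$ | $n\varepsilon\log(1/\varepsilon)$ | $n\varepsilon$ |
| $s_n$ | $n\sqrt\varepsilon\log(1/\varepsilon)$ | $n\varepsilon\log^2(1/\varepsilon)$ | $n\varepsilon$ |

*For planar random geometric graphs the two ratios converge, to $I(t)$ and $I(t)/2$, where $I(t)$ is the least cost of a network that raises the continuum cut value to $t$.*

The three regimes have a simple origin. A tube of width $\varepsilon$ whose density is $a$ times the ambient one costs $a$ and has capacity $a^2$, so it pays to merge tubes. To keep cuts from slipping around them, the tubes must be anchored along a hypersurface. In a dyadic tree that drains a hypersurface, generation $p$ uses about $n\varepsilon\,2^{p(3-d)/2}$ points. The trunk dominates when $d=2$, the leaves dominate when $d\ge4$, and all generations contribute equally when $d=3$.

**Remark 1.** Lowering $h$ is much cheaper. Let $\eta=\mathbf 1_{[0,1]}$ and insert $m\le n/2$ points in a ball of radius $\varepsilon$. Cutting out the concentric ball of radius $2\varepsilon$ gives $h\le Cn\varepsilon^{d-1}/m$. Thus $o(m_n)$ points can create a tiny spurious cluster, which is why Theorem 5(i) concerns cuts of nonvanishing balance.

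**Remark 2.** We do not identify the limiting constants when $d\ge3$, or for planar kernels other than $\mathbf 1_{[0,1]}$.

### 1.4. Outline

Section 2 defines the continuum network problem and Section 3 states the results. Section 4 reduces them to deterministic statements. Section 5 shows how cuts bypass a small set of added points, and Section 6 constructs sets that cannot be bypassed. Section 7 identifies the planar limit.

## 2. Reinforced domains: rigorous setting

### 2.1. Total variation and balance

For a probability measure $\mu$ put $B_\mu(u)=\int_{\mathbb R}\operatorname{bal}(\mu\{u>s\})\,ds$. This equals $\min_c\|u-c\|_{L^1(\mu)}$ for the Cheeger cut and $\iint|u(x)-u(y)|\,d\mu\,d\mu$ for the ratio cut. In both cases it is a seminorm, and

$$\min_c\|u-c\|_{L^1(\mu)}\le B_\mu(u)\le2\min_c\|u-c\|_{L^1(\mu)}.\tag{2.1}$$

We write $B=B_\nu$. We write $B_V$ and $\|\cdot\|_V$ for the balance and the $L^1$ norm under the uniform measure on $V$. The coarea formula gives $E_V(u)\ge h(V)B_V(u)$. If $Y$ is the smaller side of an optimal cut of $V$, its *normalized indicator* $u=\mathbf 1_Y/\operatorname{bal}(\#Y/\#V)$ satisfies

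$$u\ge0,\qquad E_V(u)=h(V),\qquad B_V(u)=1,\qquad\|u\|_V\le1.\tag{2.2}$$

On a Lipschitz domain we use the strict density of $C_c^\infty(\mathbb R^d)$ in $BV(D)$, the embedding $BV(D)\subset L^{d/(d-1)}(D)$, and the relative isoperimetric inequality [3].

### 2.2. Networks

**Definition 3.** Let $d=2$. A *network* $\mathcal N$ is a finite family of closed segments $e\subset D$ with weights $\theta_e>0$. Set

$$\operatorname{cost}(\mathcal N)=\sum_e\theta_e|e|,\qquad E_{\mathcal N}(u)=\sigma\,TV(u)+\sum_e\theta_e^2\operatorname{Var}_e(u),$$

where $\operatorname{Var}_e$ is the variation along $e$. Let $h(\mathcal N)=\inf E_{\mathcal N}(u)/B(u)$ over nonconstant Lipschitz $u$, and

$$I(t)=\inf\{\operatorname{cost}(\mathcal N):\ h(\mathcal N)\ge t\}.$$

Thus a cut pays its usual weighted length, plus $\theta_e^2$ each time it crosses $e$.

## 3. Assumptions and statements of main results

Let $d\ge2$ and let $D$ be bounded, open and connected, with Lipschitz boundary. Let $\rho$ be continuous and positive on $\overline D$. We assume:

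- **(K1)** $\eta:[0,\infty)\to[0,\infty)$ is non-increasing and continuous at $0$, with $\eta(0)>0$.
- **(K2)** $\int_{\mathbb R^d}\sqrt{\eta(|x|)}\,dx<\infty$.
- **(S)** $\varepsilon\to0$, and $k:=n\varepsilon^d$ satisfies $k/\log n\to\infty$.

The Gaussian and indicator kernels are included. Conditions (K1) and (K2) give $\eta(r)\le Cr^{-2d}$, so $\sigma<\infty$.

**Theorem 4 (Threshold and speed).** *For every $t>h_0$ there are $0<c<C<\infty$ such that almost surely $c\,m_n\le M_n(t)\le C\,m_n$ for all large $n$. Moreover, for all large $n$,*

$$e^{-Cs_n}\le\mathbb P(h(X_n)\ge t)\le e^{-cs_n}.$$

**Theorem 5 (Optimal cuts).** *The following hold almost surely.*

*(i) Let $Z_n\subset D$ be arbitrary sets with $\#Z_n=o(m_n)$, and let $Y_n$ be optimal cuts of $X_n\cup Z_n$ whose balance stays bounded away from zero. Then every subsequence has a further subsequence along which $\frac1n\sum_{x\in Y_n}\delta_x$ converges weakly to $\nu|_A$ for an optimal continuum cut $A$.*

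*(ii) Let $A_1,A_2\subset D$ be disjoint, nonempty, connected Lipschitz domains with $\nu(A_1)+\nu(A_2)=1$, and let $\delta>0$. There are deterministic sets $Z_n$ with $\#Z_n=O(m_n)$ such that, for large $n$, every optimal cut of $X_n\cup Z_n$ agrees with $\{A_1,A_2\}$ at all but $\delta n$ points.*

**Theorem 6 (Exact asymptotics in the plane).** *Let $d=2$ and $\eta=\mathbf 1_{[0,1]}$, so that $\sigma=2/3$. Then $I$ is finite and continuous. For every $t>h_0$ we have $I(t)>0$,*

$$\lim_{n\to\infty}\frac{M_n(t)}{n\sqrt\varepsilon}=I(t)\quad\text{almost surely},\qquad\lim_{n\to\infty}\frac{\log\mathbb P(h(X_n)\ge t)}{n\sqrt\varepsilon\,\log(1/\varepsilon)}=-\frac{I(t)}2 .$$

## 4. From discrete to continuum

### 4.1. Typical and tame point clouds

Choose $\gamma=\gamma_n\to0$ so slowly that $\gamma^{d+2}k/\log n\to\infty$ and $\gamma^d/\varepsilon\to\infty$. As in [15, Section 3], partition $D$ into *boxes* $Q$, each containing a cube of side $\gamma\varepsilon$ and having diameter at most $C\gamma\varepsilon$. Put $\lambda_Q=n\nu(Q)\asymp\gamma^dk$.

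**Definition 7.** A sequence of finite sets $G_n\subset D$ is *typical* if $\max_Q|\#(G_n\cap Q)/\lambda_Q-1|\to0$. It is *tame* if, for large $n$, $\#(G_n\cap Q)\le8\lambda_Q$ for all $Q$, and $\sum_Q|\#(G_n\cap Q)-\lambda_Q|=o(n)$.

By Chernoff's bound, $X_n$ is almost surely typical. Typical sequences are tame. A tame set has at most $Ck$ points in any cube of side $\varepsilon$.

**Lemma 8.** *(i) If $G_n$ is tame and $u\in C_c^\infty(\mathbb R^d)$, then $\limsup E_{G_n}(u)\le\sigma TV(u)$ and $B_{G_n}(u)\to B(u)$.*

*(ii) Let $G_n$ be typical, and let $E_{G_n}(u_n)$ and $\|u_n\|_{G_n}$ be bounded. Let $\hat u_n$ equal, on each box $Q$, the mean of $u_n$ over $G_n\cap Q$. Then $\|u_n-\hat u_n\|_{G_n}\to0$, and along a subsequence $\hat u_n\to u$ in $L^1(D)$ with $\sigma TV(u)\le\liminf E_{G_n}(u_n)$.*

*Proof.* (i) Each point contributes $O(1/n)$ to $E_{G_n}(u)$. We may therefore delete $o(n)$ points and assume that each box has at most $\lambda_Q$ points. Then

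$$E_{G_n}(u)\le\frac1{2\varepsilon^{d+1}}\iint\eta\Big(\Big(\frac{|x-y|}\varepsilon-C\gamma\Big)_+\Big)\big(|u(x)-u(y)|+C\gamma\varepsilon\big)\,d\nu\,d\nu,$$

and dominated convergence applies. The balances converge because the empirical measures converge weakly.

(ii) Pairs within one box give $\|u_n-\hat u_n\|_{G_n}\le C\varepsilon\gamma^{-d}\to0$. Jensen's inequality on pairs of boxes gives

$$E_{G_n}(u_n)\ge\frac{1-o(1)}{2\varepsilon^{d+1}}\iint\eta\Big(\frac{|x-y|}\varepsilon+C\gamma\Big)|\hat u_n(x)-\hat u_n(y)|\,d\nu\,d\nu.\tag{4.1}$$

Consider these nonlocal energies for a fixed kernel satisfying (K1) and having finite $\sigma$. By [10, Theorem 4.1], sequences bounded in energy and in $L^1$ are precompact in $L^1$, and the lower limit of the energy is at least $\sigma TV$ of the limit function. Apply this to $\eta(\cdot+\beta)$, with $\beta$ a continuity point of $\eta$, and let $\beta\to0$. ∎

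### 4.2. The probability of an excess of points

Let $q_i=\varepsilon(i+[0,1)^d)$ for $i\in\mathbb Z^d$. Fix $C_0$ with $e\sum_{Q\cap q_i\ne\emptyset}\lambda_Q\le C_0k$ for all $i$. For a finite set $Z$, with $z_i=\#(Z\cap q_i)$, define

$$\operatorname{Ent}(Z)=\sum_iz_i\max\Big\{1,\log\frac{z_i}{C_0k}\Big\}.$$

**Lemma 9.** *For $\xi>0$ there are events $\Omega_n$ with $\mathbb P(\Omega_n^c)\le e^{-(\xi-o(1))s_n}$ and the following property. Any sequence of samples in $\Omega_n$ splits as $X_n=G_n\cup Z_n$, with $G_n$ tame and $\operatorname{Ent}(Z_n)\le\xi s_n$.*

*Proof.* Let $N_Q=\#(X_n\cap Q)$. Let $Z_n$ consist of the points in boxes with $N_Q>8\lambda_Q$, and let $\Sigma$ be the sum of $N_Q\log(N_Q/e\lambda_Q)$ over those boxes. Each logarithm is at least $1$. Distributing $\Sigma$ among the points and using the log-sum inequality in each $q_i$ gives $\operatorname{Ent}(Z_n)\le\Sigma$.

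The probability that prescribed boxes contain $j_Q$ points each is at most $\prod(e\lambda_Q/j_Q)^{j_Q}$. Since $\lambda_Q\gg\log n$, for each $\beta\in(0,1)$,

$$\mathbb E\,e^{(1-\beta)\Sigma}\le\prod_Q\Big(1+\sum_{j>8\lambda_Q}e^{-\beta j}\Big)\to1 .$$

Hence $\mathbb P(\Sigma>\xi s_n)\le e^{-(\xi-o(1))s_n}$.

There are $o(n)$ boxes, so Hoeffding's inequality and a union bound over families of boxes give $\mathbb P(\sum_Q|N_Q-\lambda_Q|>\zeta n)\le2^{o(n)}e^{-\zeta^2n/2}$. As $s_n=o(n)$, this is negligible if $\zeta=\zeta_n\to0$ slowly. Let $\Omega_n$ be the event that neither exception occurs. ∎

A *design* assigns, for each $n$, positive integers $z_q$ to finitely many cubes $q\subset D$ of a grid of side comparable to $\varepsilon$, with $m:=\sum z_q=o(n)$. A set *realizes* the design if it consists of $z_q$ points in each $q$.

**Lemma 10.** *Suppose that $\liminf h(G_n\cup Z_n)>t$ whenever $G_n$ is typical and $Z_n$, disjoint from $G_n$, realizes a given design. Then almost surely $M_n(t)\le m$ for large $n$. Moreover, for large $n$,*

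$$\mathbb P(h(X_n)\ge t)\ge\tfrac12\exp\Big(-\sum_qz_q\log\big(C(1+z_q/k)\big)\Big).$$

*Proof.* The first claim is immediate. For the second, draw $n-m$ points from $\nu$ and $z_q$ points from each $\nu(\cdot\,|\,q)$, and list them in random order. With $N_q$ the total count in $q$, the resulting law has density

$$\frac{(n-m)!}{n!}\prod_q\frac{N_q!}{(N_q-z_q)!\,\nu(q)^{z_q}}$$

with respect to $\nu^{\otimes n}$. With probability tending to one, the $n-m$ points have box counts $(1+o(1))\lambda_Q$. On that event $h\ge t$ for large $n$, and $N_q\le z_q+Ck$. The density there is at most $\prod_q(C(1+z_q/k))^{z_q}$. ∎

## 5. Bypassing a small set of points

We modify a smooth test function so that it is constant wherever the added points are dense. This is a Lipschitz truncation, in the spirit of [1], for a metric in which dense cells have zero length.

Let $\omega(j)=\sqrt{\eta((|j|-\sqrt d)_+)}$, which is summable on $\mathbb Z^d$. For finite $W\subset D$ and integer $R\ge1$ put

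$$a^W_l=\frac1k\sum_i\omega(l-i)\,\#(W\cap q_i),\qquad\Psi_R(W)=\varepsilon^{d-1}\sum_l\min\Big\{\frac{(a_l^W)^2}R,\ R^{d-2}\Big\}.$$

**Proposition 11.** *For $t>h_0$ there is $c_t>0$ with the following property. Let $G_n$ be tame and $\#Z_n=o(n)$. If $\Psi_R(Z_n)\le c_t$ for some $R=R_n\le c_t/\varepsilon$, then $\limsup h(G_n\cup Z_n)<t$.*

*Proof.* Fix $u_0\in C_c^\infty(\mathbb R^d)$ with oscillation at most $1$ and $\sigma TV(u_0)<tB(u_0)$. Let $\Lambda$ be its Lipschitz constant, and require $c_t\le\min\{1,1/(2\Lambda)\}$. We drop the index $n$, assume that $G$ and $Z$ are disjoint, and put $V=G\cup Z$, $a=a^Z$ and $f_0(i)=u_0(\varepsilon i)$. Let $i_x$ be the index of the cube containing $x$, and write $|\nabla f|(l)=\sum_{p=1}^d|f(l+e_p)-f(l)|$.

**Step 1: routing edges along the lattice.** Every site $l$ of a monotone lattice path from $i_x$ to $i_y$ satisfies $\eta(|x-y|/\varepsilon)\le\omega(l-i_x)\,\omega(l-i_y)$. Hence, for any $f:\mathbb Z^d\to\mathbb R$,

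$$\frac1{n^2\varepsilon^{d+1}}\sum_{x\in W,\,y\in W'}\eta\Big(\frac{|x-y|}\varepsilon\Big)|f(i_x)-f(i_y)|\le\varepsilon^{d-1}\sum_la_l^Wa_l^{W'}|\nabla f|(l).\tag{5.1}$$

Note that $a^G\le C$ and $\varepsilon^d\sum_l a_l=C\,\#Z/n=o(1)$.

**Step 2: truncation.** Let $H=\{l:a_l^2>R^{d-1}\}$. Give the edge $\{l,l+e_p\}$ length $0$ if $l\in H$, and length $1/R$ otherwise. For the resulting path distance, set

$$f(i)=\inf_j\,\big[f_0(j)+\operatorname{dist}(i,j)\big],\qquad g=f-f_0 .$$

Then $|\nabla f|=0$ on $H$. Everywhere we have $|\nabla f|\le d/R$, $|\nabla g|\le2d/R$ and $|g|\le1$.

Suppose that $g(i)\ne0$. Then some simple path from $i$ has $N\ge1$ edges, $N'$ of them of positive length, with $N'/R<\min\{1,\Lambda\varepsilon N\}$. Thus $N'<s/2$, where $s=\min\{N,2R\}$. More than half of the first $s$ edges have length zero, so the $\ell^\infty$ ball of radius $s$ about $i$ contains at least $s/(2d)$ sites of $H$.

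By Vitali's lemma, $\{g\ne0\}$ is covered by the triples of disjoint balls of this kind. Their radii are at most $2R$ and sum to at most $2d\,\#H$. Therefore

$$\#\{g\ne0\}\le CR^{d-1}\#H,\qquad\sum_l|\nabla g|\le CR^{d-2}\#H.\tag{5.2}$$

**Step 3: the test function.** Put $u(x)=u_0(x)+g(i_x)$ on $G$ and $u(x)=f(i_x)$ on $Z$. On $G$, $u$ differs from $f(i_x)$ by $O(\varepsilon)$. Applying (5.1) to the three types of pairs gives

$$E_V(u)\le E_G(u_0)+C\varepsilon^{d-1}\sum_l\big(|\nabla g|+a|\nabla f|+a^2|\nabla f|\big)+C\,\#Z/n .$$

Distinguishing $a\le1$ from $a>1$ gives $a|\nabla f|\le C\varepsilon a+|\nabla g|+a^2|\nabla f|$. By (5.2) and Lemma 8(i),

$$E_V(u)\le\sigma TV(u_0)+C\Psi_R(Z)+o(1).$$

Also, (5.2) gives $\|u-u_0\|_V\le C\varepsilon R\,\Psi_R(Z)+o(1)$. Hence $\limsup h(V)\le(\sigma TV(u_0)+Cc_t)/(B(u_0)-Cc_t)$, which is less than $t$ for small $c_t$. ∎

**Corollary 12.** *For $t>h_0$ there is $c>0$ such that $\limsup h(G_n\cup Z_n)<t$ whenever $G_n$ is tame and either $\#Z_n\le cm_n$ or $\operatorname{Ent}(Z_n)\le cs_n$.*

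*Proof.* We have $\varepsilon^{d-1}\sum a_l=C\,\#Z/(n\varepsilon)$ and $\min\{a^2/R,R^{d-2}\}\le aR^{(d-3)/2}$. Take $R=1$ if $d\ge4$, and $R=\lfloor c_t/\varepsilon\rfloor$ if $d=2$. If $d=3$, average over the powers of two in $[\varepsilon^{-1/3},\varepsilon^{-2/3}]$, using $\sum_p\min\{a^22^{-p},2^p\}\le4a$. In each case some admissible $R$ satisfies $\Psi_R(Z)\le C_t\,\#Z/m_n$. This proves the first alternative, and also the second for $d\ge4$.

For $d\le3$ split $Z=Z'\cup Z''$, where $Z'$ is the part in cubes with $z_i\le k\varepsilon^{-1/6}$. Then $\#Z''\le C\operatorname{Ent}(Z)/\log(1/\varepsilon)\le Ccm_n$. For the values of $R$ above,

$$\Psi_R(Z')\le C\varepsilon^{-1/6}R^{-1}s_n/(n\varepsilon)\to0 .$$

Finally, $\Psi_R(Z)\le2\Psi_R(Z')+2\Psi_R(Z'')$. ∎

## 6. Blocking cuts by a branching network

### 6.1. The construction

We use the dyadic tree familiar from branched transport [17, 5].

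**Proposition 13.** *Let $A_1,\dots,A_J$ be disjoint, nonempty, connected open subsets of $D$ of total $\nu$-measure one, and let $\zeta>0$. There is a design, supported in a fixed compact subset of $\bigcup A_j$, with*

$$\sum z_q=O(m_n),\qquad\sum z_q\log(2+z_q/k)=O(s_n),$$

*and with the following property. If $G_n$ is typical, $Z_n$ realizes the design, $V_n=G_n\cup Z_n$, $E_{V_n}(u_n)\le1$ and $\|u_n\|_{V_n}\le1$, then*

$$\limsup_n\ \min_{c_1,\dots,c_J}\Big\|u_n-\sum_jc_j\mathbf 1_{A_j}\Big\|_{V_n}\le\zeta .$$

*Proof.* For small dyadic $r$ choose face-connected unions $D_r^j\Subset A_j$ of dyadic $r$-cubes, such that $D_r=\bigcup_jD_r^j$ satisfies $\nu(D\setminus D_r)\to0$ as $r\to0$. Constants $C$ below do not depend on $r$.

Subdivide into *cells* of dyadic side $\ell\asymp\varepsilon$, so small that $\eta\ge\eta(0)/2$ between points of equal or adjacent cells. Write $L=r/\ell=2^P$, and fix a hub cell in each $D_r^j$.

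**Step 1: the design.** Index the cells of an $r$-cube by $\{0,\dots,L-1\}^d$. Route each cell $i$ of its bottom layer through the cells $2^p\lfloor i/2^p\rfloor$, $p=0,\dots,P$, and then from the corner cell to the hub. Use a fixed simple lattice path, called a *branch*, for each stage.

For $p<P$, each $r$-cube has $(L/2^p)^{d-1}$ branches of generation $p$. Each has at most $C2^p$ cells and is used by $2^{p(d-1)}$ routes. The last stage, the *trunk*, fits this description with $p=P$ and $C_r$ in place of $C$.

Let $\phi_l$ be the total multiplicity of the branches through the cell $l$, and put $z_l=\lceil k\sqrt{\phi_l}\rceil$. The functions $\sqrt\phi$ and $\sqrt\phi\log(e^2+\phi)$ are subadditive. Therefore

$$\sum z_l\le C_r\,n\varepsilon\sum_{p\le P}2^{p(3-d)/2},\qquad\sum z_l\log(2+z_l/k)\le C_r\,n\varepsilon\sum_{p\le P}(1+p)2^{p(3-d)/2}.$$

These are $O(m_n)$ and $O(s_n)$ respectively.

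**Step 2: the estimate on $D_r$.** The cell $l$ contains $\asymp k(1+\sqrt{\phi_l})$ points of $V_n$. Let $\bar u_l$ be the mean of $u_n$ over them. Pairs within a cell show that replacing $u_n$ by these means changes it by $O(\varepsilon)$ in $\|\cdot\|_{V_n}$. Pairs in adjacent cells give

$$\varepsilon^{d-1}\sum_{l\sim l'}\big(1+\min\{\phi_l,\phi_{l'}\}\big)|\bar u_l-\bar u_{l'}|\le C.\tag{6.1}$$

Let $v_i$ be the variation of $\bar u$ along the route of $i$. By (6.1), $\sum_iv_i\le C\varepsilon^{1-d}$. Let $c_j$ be the value of $\bar u$ at the hub of $D_r^j$, and set $\Delta_l=|\bar u_l-c_j|$ on $D_r^j$. Then $\Delta_l\le v_i$ along the route of $i$. Joining each cell vertically to the bottom layer of its $r$-cube, and using (6.1) again, gives

$$\varepsilon^d\sum_l\Delta_l\le C\varepsilon^dL\,\varepsilon^{1-d}\le Cr .$$

Write $\phi=\phi'+\phi''$, where $\phi''$ counts the trunks. Since $\phi'$ is an integer and $\phi''$ is either zero or at least $L^{d-1}$, we have $\sqrt\phi\le\phi'+L^{-1/2}\phi''$. A route has at most $CL$ cells before its trunk and at most $C_rL$ cells on it. Thus

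$$\varepsilon^d\sum_l\sqrt{\phi_l}\,\Delta_l\le\varepsilon^d\big(CL+C_rL^{1/2}\big)\sum_iv_i\le Cr+o(1).$$

Altogether, $\frac1n\sum_j\sum_{x\in V_n\cap D_r^j}|u_n(x)-c_j|\le Cr+o(1)$. In particular $|c_j|\le C$.

**Step 3: the rest of the domain.** Only points of $G_n$ lie outside $D_r$. By Lemma 8(ii), every subsequence has a further one along which $\hat u_n\to u$ with $\|u\|_{BV}\le C$. By the Sobolev and Hölder inequalities, the contribution of $D\setminus D_r$ is in the limit at most $C\nu(D\setminus D_r)^{1/d}$. It remains to choose $r$ small. ∎

### 6.2. Conclusion of the proofs of Theorems 4 and 5

*Proof of Theorem 4.* Corollary 12 gives the lower bound on $M_n(t)$. It also shows that, for small $\xi$ and large $n$, the event $\Omega_n$ of Lemma 9 is disjoint from $\{h(X_n)\ge t\}$. This gives the upper bound on the probability.

For the other two bounds, apply Proposition 13 with $J=1$, $A_1=D$, $T=t+1$ and $\zeta<1/(2T)$. Suppose that $h(V_n)\le T$ along a subsequence, and let $u_n$ be as in (2.2). The proposition applied to $u_n/T$, together with (2.1), gives $1\le2T\zeta$, a contradiction. So Lemma 10 applies. ∎

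*Proof of Theorem 5.* (i) Let $V_n=X_n\cup Z_n$. By Corollary 12,

$$E_{X_n}(\mathbf 1_{Y_n})\le E_{V_n}(\mathbf 1_{Y_n})\le(h_0+o(1))\operatorname{bal}(\#Y_n/\#V_n).$$

Apply Lemma 8(ii) to $u_n=\mathbf 1_{Y_n}$. Since $\|u_n-\hat u_n\|_{X_n}\to0$, the limit is an indicator $\mathbf 1_A$. The measures converge to $\nu|_A$, we have $0<\nu(A)<1$, and $\sigma TV(\mathbf 1_A)\le h_0\operatorname{bal}(\nu(A))$.

(ii) Let $Z_n$ realize the design of Proposition 13 for $A_1,A_2$, and put $V_n=X_n\cup Z_n$. At most $Cjn\varepsilon$ sample points lie within distance $j\varepsilon$ of $\partial A_1$, for every $j\ge1$. Hence $E_{X_n}(\mathbf 1_{A_1})\le C$. Edges of this cut that involve $Z_n$ have length bounded below, so they contribute $O(\varepsilon^{d-1})$. Thus $h(V_n)\le T$ for large $n$, with $T\ge1$ independent of $\zeta$.

The normalized indicator $u_n$ of an optimal cut is then within $2T\zeta$ of some $c_1\mathbf 1_{A_1}+c_2\mathbf 1_{A_2}$. Its two values differ by at least $2$. By Markov's inequality it takes a single value $c_j'$ on all but $CT\zeta n$ points of $A_j$, and $|c_j'-c_j|\le CT\zeta$. If $c_1'=c_2'$, then $1=B_{V_n}(u_n)\le CT\zeta$. For small $\zeta$ this is impossible, and the claim follows. ∎

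## 7. The rate function in the plane

Throughout this section $d=2$ and $\eta=\mathbf 1_{[0,1]}$. An *edge* is a pair of points at distance at most $\varepsilon$. It has weight $1/(n^2\varepsilon^3)=\varepsilon/k^2$ in $E_V$.

### 7.1. From networks to points

**Proposition 14.** *For every network $\mathcal N$ and $\delta>0$ there is a design with $\sum z_q\le(\operatorname{cost}(\mathcal N)+\delta)n\sqrt\varepsilon$ and $\max z_q=O(k/\sqrt\varepsilon)$, such that $\liminf h(G_n\cup Z_n)\ge h(\mathcal N)$ for all typical $G_n$ and all realizations $Z_n$.*

*Proof.* Subdivide the segments, and merge coinciding ones by adding the squares of their weights. We may thus assume that segments meet only at endpoints. Let $S$ be their union.

**Step 1: the design.** Fix a small $\beta>0$ and use a grid of side $\beta\varepsilon/4$. Divide each $e$ into $\lceil|e|/((1-\beta)\varepsilon)\rceil$ equal parts. In the square containing a division point $p$, place a *clump* of $\lceil\theta_ek/\sqrt\varepsilon\rceil$ points. At a common endpoint use one clump, with the largest weight. Consecutive clumps are completely joined by edges.

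Let $w=\varepsilon\log(1/\varepsilon)$. In every square within distance $2w$ of $S$, place $\lceil k\varepsilon^{-1/4}\rceil$ further points, which form the *sheath*. The sheath has $O(nw\varepsilon^{-1/4})=o(n\sqrt\varepsilon)$ points. So the size bounds hold for small $\beta$.

Let $V_n=G_n\cup Z_n$, and let $u_n$ be as in (2.2). Pass to a subsequence along which $h(V_n)$ tends to its lower limit, which we may assume finite, and $\hat u_n\to u$ as in Lemma 8(ii). Let $g_n:S\to\mathbb R$ interpolate linearly the means of $u_n$ over the clumps. Jensen's inequality gives

$$h(V_n)\ge E_{G_n}(u_n)+\sum_e\theta_e^2\operatorname{Var}_e(g_n).\tag{7.1}$$

**Step 2: smoothing.** Fix open sets $S\subset D'\Subset D''\Subset D$. Let $v_n$ be the mollification of $\hat u_n$ at scale $w$. By (4.1), averaging over an intermediate point, a translation by at most $\varepsilon/4$ changes $\hat u_n$ by $O(\varepsilon)$ in $L^1$ on compact subsets of $D$. A translation by at most $w$ therefore changes it by $O(w)$, and so $\|D^2v_n\|_{L^1(D'')}\le C/w$.

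By Jensen's inequality and the uniform continuity of $\rho$, the nonlocal energy in (4.1) of $v_n$ on $D'$ is at most $E_{G_n}(u_n)+o(1)$. Replacing $v_n(x+z)-v_n(x)$ by $z\cdot\nabla v_n(x)$ changes that energy by $O(\varepsilon/w)$. Thus

$$\sigma\int_{D'}\rho^2|\nabla v_n|\le E_{G_n}(u_n)+o(1).\tag{7.2}$$

**Step 3: the trace on $S$.** Let $\bar u_q$ be the mean of $u_n$ over the sheath points of the square $q$, and let $q(p)$ be the square containing $p$. Edges with an end in the sheath give

$$\frac1k\sum_q\sum_{x\in G_n\cap q}|u_n(x)-\bar u_q|\le C\varepsilon^{-3/4},\quad\sum_{q\sim q'}|\bar u_q-\bar u_{q'}|\le C\varepsilon^{-1/2},\quad\sum_p|g_n(p)-\bar u_{q(p)}|\le C\varepsilon^{-1/4}.$$

For $y\in S$, the value $v_n(y)$ is a convex combination, with coefficients at most $C/k$, of values of $u_n$ on $G_n\cap B(y,2w)$. So $|v_n(y)-g_n(y)|$ is at most a constant times the part of these three sums located in $B(y,3w)$. Integrating over $S$,

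$$\int_S|v_n-g_n|\le Cw\varepsilon^{-3/4}\to0.\tag{7.3}$$

The trace inequality and (7.2) bound $\int_S|v_n|$. Hence (7.1) and (7.3) give $g_n\le C$, and then $\bar u_q\le C\varepsilon^{-1/2}$. Since $u_n\ge0$, it follows that $\frac1n\sum_{Z_n}u_n\le C\sqrt\varepsilon+Cw\varepsilon^{-3/4}\to0$. Therefore $B(u)=\lim B_{V_n}(u_n)=1$.

**Step 4: gluing.** Take smooth $\tilde u_n\to u$ strictly in $BV(D)$, and a cutoff $\chi\in C_c^\infty(D';[0,1])$ equal to $1$ near $S$. Put $W_n=\chi v_n+(1-\chi)\tilde u_n$. Lower semicontinuity of $\int_{D'}(1-\chi)\rho^2|\nabla v_n|$ gives

$$TV(W_n)\le\int_{D'}\rho^2|\nabla v_n|+\int_{D\setminus D'}\rho^2\,d|Du|+o(1).$$

Extend $g_n$ to a Lipschitz function on the plane, and set

$$U_n=W_n+(g_n-W_n)\big(1-\operatorname{dist}(\cdot,S)/\tau_n\big)_+ .$$

If $\tau_n$ is small enough, the correction has $W^{1,1}$ norm at most $C\int_S|g_n-v_n|+o(1)$, which tends to zero. So $U_n=g_n$ on $S$ and $B(U_n)\to1$. By (7.1) and (7.2),

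$$E_{\mathcal N}(U_n)\le h(V_n)+\sigma\int_{D\setminus D'}\rho^2\,d|Du|+o(1).$$

Let $n\to\infty$, and then let $D'$ exhaust $D$. ∎

### 7.2. From points to networks

The converse has to deal with arbitrary arrangements of points. We replace the rectifiable part of their limit measure by straight segments. We then show that the rest can be avoided, or else charged to a network of small cost.

**Proposition 15.** *Let $G_n$ be tame, $G_n\cup Z_n\subset V_n\subset D$, $\#V_n/n\to1$ and $\#Z_n\le Mn\sqrt\varepsilon$. Suppose that all but $o(n^2\varepsilon^2)$ edges of $V_n$ have both ends in $G_n$ or both ends in $Z_n$. If $h(V_n)\ge t$ for infinitely many $n$, then $I(t')\le M$ for all $t'<t$.*

*Proof.* Pass to a subsequence along which $h(V_n)\ge t$ and

$$\mu_n:=\frac1{n\sqrt\varepsilon}\sum_{z\in Z_n}\delta_z\rightharpoonup\mu .$$

After removing $o(n)$ points from $G_n$, but not from $V_n$, each box contains at most $\lambda_Q$ points of $G_n$, and the hypotheses still hold. Extend $\rho$ to a continuous function on the plane, bounded between positive constants.

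**Step 0: reduction to polygonal cuts.** We will prove the following claim. For each bounded open $D^+\supset\overline D$ and each $\delta>0$, there is a network in $D^+$ of cost at most $M+\delta$ such that

$$E^+(A):=\sigma\int_{\partial A\cap D^+}\rho^2+\sum_e\theta_e^2\,\#(\partial A\cap e)\ \ge\ (t-\delta)\operatorname{bal}(\nu(A))\tag{7.4}$$

whenever $\partial A$ is a finite disjoint union of closed polygons in general position with respect to the network.

Granting this, the coarea formula gives the corresponding inequality for piecewise affine functions. It extends to Lipschitz functions by interpolation on fine shape-regular triangulations that contain the network in their edges.

It remains to move the network into $D$. There is a piecewise affine homeomorphism $\Phi$ of the plane, arbitrarily close to the identity in Lipschitz norm, with $\Phi(\overline D)\subset D$. To obtain it, flow briefly along a smooth field transversal to $\partial D$ and interpolate. Take $D^+=\Phi^{-1}(D)$ and test the inequality with $u\circ\Phi$. As $\Phi\to\mathrm{id}$, lengths and weighted total variations change by factors $1+o(1)$. The density of $\Phi_\sharp\nu$ tends to $\rho$ in $L^2$, so the Sobolev–Poincaré inequality gives $|B(u\circ\Phi)-B(u)|\le o(1)\,TV(u)$. The image network therefore proves the proposition.

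To prove the claim we fix $K$ large, then $\beta$ small, then $r$ small, and finally let $n\to\infty$. Constants $C$ are independent of these parameters, and $C_K$ may also depend on $K$.

**Step 1: edges crossing a random segment.** For a segment $F$, let $\kappa_n(F)$ be $(n^2\varepsilon^3)^{-1}$ times the number of edges of $V_n$ whose chord meets $F$. Let $T_n(F)$ be the same quantity for $Z_n$. Let $F$ be a random segment of bounded length whose law does not depend on $n$, with $\sup_x\mathbb P(\operatorname{dist}(x,F)\le s)=O(s)$. Then

$$\kappa_n(F)\le\sigma\int_F\rho^2+T_n(F)+o(1)\quad\text{in probability}.\tag{7.5}$$

Indeed, for a displacement $z$ with $|z|\le2\varepsilon$, the points $x$ such that $[x,x+z]$ passes within $C\gamma\varepsilon$ of $F$ fill an area at most $|F|\,|z\cdot\mathbf n_F|+o(\varepsilon)$, where $\mathbf n_F$ is the unit normal. Comparing box counts with $\nu$ bounds the edges of $G_n$ by the first term, up to $o(1)$. Each of the $o(n^2\varepsilon^2)$ exceptional edges meets $F$ with probability $O(\varepsilon)$.

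Now let $F$ be a uniformly random slice of a closed rectangle $W$, parallel to one side, and let $b$ be the length of the other side. Suppose $N$ points of $Z_n$ lie within $\varepsilon$ of $F$. An edge that crosses $F$ joins two of them on opposite sides, so there are at most $(N/2)^2$ such edges. This is the layer count of Even and Tarjan [8]. Each point is counted with probability at most $2\varepsilon/b$, so

$$\limsup_n\mathbb E\sqrt{T_n(F)}\le\mu(W)/b.\tag{7.6}$$

**Step 2: rectangles around the rectifiable part.** Let $N_0$ be the set where $\mu(B(x,s))/s\to0$ as $s\to0$. Its complement is $\sigma$-finite for $\mathcal H^1$. It splits into a countably rectifiable set $S$, on which $\mu=\theta\mathcal H^1$ with $\theta>0$, and a purely unrectifiable set $U$. Here $U$ absorbs the part of $\mu$ that is singular to $\mathcal H^1$. At $\mu$-almost every $x\in S$, the blow-ups of $\mu$ converge to $\theta(x)$ times length on a line; see [3, Chapter 2] and [14].

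Choose a compact $U'\subset U$ with $\mathcal H^1(U')<\infty$, and a compact $N'\subset N_0$ on which the convergence to zero is uniform. We can arrange that together they miss at most $\beta$ of the mass of $U\cup N_0$.

At a point $x\in S$ as above, use coordinates centered at $x$ with the first axis tangent. Inside the ball $B(x,\ell)$ consider

$$R^0=\{|y_1|<(1-2\beta)\ell,\ |y_2|<\beta\ell\},\qquad R^1=\{|y_1|\le(1-\beta)\ell,\ |y_2|\le2\beta\ell\}.$$

The frame $R^1\setminus R^0$ is the union of two end bands and two side bands, all of width $\beta\ell$. For all small $\ell$, with $\theta=\theta(x)$, the following hold:

- the closed ball lies in $D^+$, and $4\sigma\ell\sup\rho^2\le\beta^2\theta^2$;
- $\mu(B(x,\ell))\ge(2-\beta)\theta\ell$ and $\mu(B(x,\ell)\setminus R^0)\le5\beta\theta\ell$;
- each end band has mass at most $(1+\beta)\beta\theta\ell$, and each side band at most $\beta^2\theta\ell/2$.

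By the Vitali–Besicovitch theorem, finitely many disjoint closed balls of this kind cover all but $\beta$ of the mass of $S$. Index them by $j$. Then $\sum_j2\theta_j\ell_j\le(1+\beta)M$, and

$$\mu\Big(\mathbb R^2\setminus\Big(U'\cup N'\cup\bigcup_jR_j^0\Big)\Big)\le C\beta.\tag{7.7}$$

Apply (7.5), (7.6) and Markov's inequality in each band. For large $n$ we obtain rectangles $R_j^0\subset R_{j,n}\subset R_j^1$ with

$$\kappa_n(\text{each end})\le(1+4\beta)^2\theta_j^2,\qquad\kappa_n(\text{each long side})\le\beta^2\theta_j^2.\tag{7.8}$$

Along a subsequence, $R_{j,n}$ converges to a rectangle $R_j$.

**Step 3: short segments elsewhere.** Let $\mu_n^\tau$ be the restriction of $\mu_n$ to the squares $q_i$ with $\mu_n(q_i)\le\tau\varepsilon$. By a diagonal argument, $\mu_n^\tau\rightharpoonup\mu^\tau$ for $\tau=1,\frac12,\frac13,\dots$. These limits decrease as $\tau$ decreases. Fix $\tau$ so that $\mu^*:=\mu^\tau-\lim_{\tau'\to0}\mu^{\tau'}$ has mass at most $\beta$. Put

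$$\mu'=\mu^*+\mu|_{\mathbb R^2\setminus(U'\cup N')} .$$

Tile the plane by closed squares of side $r$. A *link* is a pair of distinct squares $a,a'$ at distance at most $Kr$, whose convex hull $W$ is within distance $r$ of $D$ and is not contained in any $R_j^0$. Choose independent uniform points $p_a\in a$, and attach to each link the segment $F=[p_a,p_{a'}]$. Conditioning on $p_a$, and using $\mathbb E|p_a-x|^{-1}\le C/r$, gives

$$\mathbb P(\operatorname{dist}(x,F)\le s)\le C_Ks/r.\tag{7.9}$$

We claim that for any $\alpha>0$, if $r$ is small and $n$ is large, each link satisfies

$$\sqrt{T_n(F)}\le C_{K,\alpha}\,\mu'(W)/r+r^2\quad\text{with probability at least }1-\alpha.\tag{7.10}$$

For a measure $\lambda$, let $\|\lambda\|_F$ be the $\ell^2$ norm of the numbers $\lambda(q_i)/\varepsilon$ over the squares within distance $\varepsilon$ of $F$. Then $\sqrt{T_n(F)}\le C\|\mu_n\|_F$. By (7.9),

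$$\mathbb E\|\lambda\|_F\le C_K\,\lambda\{\operatorname{dist}(\cdot,W)\le3\varepsilon\}/r.\tag{7.11}$$

Split $\mu_n$ into three parts, using a parameter $\tau'<\tau$ chosen after $r$.

- For $\mu_n^{\tau'}$, (7.9) gives $\mathbb E\|\mu_n^{\tau'}\|_F^2\le C_K\tau'M/r$. This is as small as we wish.
- For $\mu_n^\tau-\mu_n^{\tau'}$, (7.11) gives the bound $C_K\mu^*(W)/r+o(1)$.
- The remainder $\mu_n-\mu_n^\tau$ occupies at most $(\mu(W)+o(1))/(\tau\varepsilon)$ squares near $W$.

If $W$ meets $N'$, the remainder contributes at all only with probability at most $C_K\mu(W)/(\tau r)+o(1)$. This is uniformly small for small $r$, by the choice of $N'$.

If $W$ misses $N'$, we use Besicovitch's projection theorem [14, Theorem 18.1]: a purely unrectifiable set of finite length has null projection in almost every direction. The line through $F$ has an absolutely continuous law, so $F$ almost surely misses the compact set $U'$. Hence, outside an event of arbitrarily small probability, a fixed small open neighborhood of $U'$ contributes nothing. For the mass outside that neighborhood, (7.11) gives $C_K\mu'(W)/r+o(1)$.

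Markov's inequality now proves (7.10).

Each link shares a square with at most $CK^2$ others. Take $\alpha=c/K^2$ and combine (7.10) with (7.5). The Lovász local lemma [2] says that events of probability at most $p$, each independent of all but $\Delta$ of the others, can be avoided simultaneously if $ep(\Delta+1)\le1$. So for every large $n$ the points $p_a$ can be chosen such that all links satisfy

$$\kappa_n(F)\le\sigma\int_F\rho^2+c_W,\qquad c_W:=\big(C_K\,\mu'(W)/r+2r^2\big)^2.\tag{7.12}$$

**Step 4: the network.** A *fence with toll $c$* around a set consists of the sides of all $r$-squares within distance $2Kr$ of that set, each with weight $\sqrt c$. Our network does not depend on $n$. It consists of:

1. the *axis* of each $R_j$, joining the midpoints of its ends, with weight $(1+4\beta)\theta_j$;
2. a fence with toll $4\theta_j^2$ around each end of $R_j$, and one with toll $2\beta^2\theta_j^2$ around each long side;
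3. a fence with toll $c_W$ around the hull $W$ of each link.

The axes cost at most $(1+C\beta)M$. The fences in item 2 cost at most $C_K\sum_j\theta_j(\beta\ell_j+r)$. Those in item 3 cost at most $C_K\sum_W(\mu'(W)+r^3)$.

The hulls overlap at most $C_K$ times, and they lie within $CKr$ of the closed set $\mathbb R^2\setminus\bigcup R_j^0$. By (7.7), for small $r$ the total cost is at most $M+C_K\beta$. For small $r$ the network also lies in $D^+$.

**Step 5: proof of (7.4).** The relative isoperimetric inequality gives $E^+(A)\ge c\sqrt{\operatorname{bal}(\nu(A))}$. So we may assume that $\operatorname{bal}(\nu(A))\ge(c/t)^2$ and $E^+(A)\le t$. We modify $A$ three times.

First, call a component of $\partial A$ *long* if its diameter is at least $Kr/4$. Add to $A$, modulo two, the interiors of the other components. The boundary of the resulting set $A'$ consists of the long components. Say that a fence is *reached* if a long component comes within $2Kr$ of the fenced set. That component must cross a side of a square of the fence, so $E^+(A)$ includes the toll of every reached fence.

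Second, divide the long components into arcs of length between $Kr/4$ and $Kr/2$. Move each division point to the point $p_a$ of its square, and replace each arc by a segment. An arc, its segment and the two displacements enclose, modulo two, a set within distance $Kr$ of the arc's starting point. Adding these sets to $A'$ modulo two gives a set $A''$ whose boundary lies in the segments. It agrees with $A'$ at distance more than $Kr$ from $\partial A'$.

Third, obtain $A_n$ from $A''$ by making its indicator constant on each $R_{j,n}$, equal to the value of $\mathbf 1_{A'}$ at the left endpoint of the axis.

The first two changes affect an area at most $CKr\,\mathcal H^1(\partial A\cap D^+)$ in $D$. The third affects at most $\sum_j8\beta\ell_j^2\le C\beta$. Thus $\nu(A\triangle A_n)\le C\beta$ for small $r$.

Within distance $\varepsilon$ of $D$, the boundary of $A_n$ lies in segments of links and in sides of the $R_{j,n}$. Each segment is at most $3r$ longer than its arc. So, for small $r$, the first terms in (7.12) add up to at most $(1+C/K)\,\sigma\int_{\partial A\cap D^+}\rho^2$. The fence of every link that is used is reached, and its toll covers the second term in (7.12).

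For the sides of $R_{j,n}$ we use (7.8). If the fence of a side is not reached, then $\mathbf 1_{A''}=\mathbf 1_{A'}$ is constant near that side. There are two cases.

- If an end fence is reached, its toll covers all four sides.
- If neither end fence is reached, the left end is not part of $\partial A_n$. The right end is part of it only if $\mathbf 1_{A'}$ differs at the endpoints of the axis. In that case $\partial A$ crosses the axis and pays $(1+4\beta)^2\theta_j^2$. The long sides are needed only if one of their fences is reached, and that toll covers both.

We conclude that $E_{V_n}(\mathbf 1_{A_n})\le(1+C/K)E^+(A)$ for large $n$. Since $\partial A_n$ consists of boundedly many segments, tameness gives $\#(V_n\cap A_n)/\#V_n=\nu(A_n)+o(1)$. As $h(V_n)\ge t$,

$$t\operatorname{bal}(\nu(A))-C\beta\le(1+C/K)\,E^+(A).$$

Because $\operatorname{bal}(\nu(A))\ge(c/t)^2$, this gives (7.4) for $K$ large and $\beta$ small. ∎

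### 7.3. Conclusion of the proof of Theorem 6

If $X_n$ is typical and $\#Z_n=O(n\sqrt\varepsilon)$, at most $Ck\,\#Z_n=o(n^2\varepsilon^2)$ edges join the two sets. So Proposition 15 applies with $G_n=X_n$ and $V_n=X_n\cup Z_n$. Together with Theorem 4, it shows that $I$ is finite.

Take networks with $h\ge t$ and $h\ge t+1$, and multiply their weights by $\sqrt{1-\delta}$ and $\sqrt\delta$ respectively. Their union has $h\ge t+\delta$. Therefore

$$I(t)\le I(t+\delta)\le I(t)+\sqrt\delta\,I(t+1)\qquad(0<\delta<1),$$

and $I$ is continuous.

Proposition 15 now gives $\liminf M_n(t)/(n\sqrt\varepsilon)\ge I(t)$ almost surely. Proposition 14 and Lemma 10, applied to networks with $h(\mathcal N)>t$ and cost close to $I(t)$, give the matching upper limit. Theorem 4 then shows that $I(t)>0$ for $t>h_0$.

The same designs satisfy $\log(C(1+z_q/k))\le\frac12\log(1/\varepsilon)+O(1)$. So Lemma 10 also gives

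$$\liminf_n s_n^{-1}\log\mathbb P(h(X_n)\ge t)\ge-I(t)/2 .$$

For the reverse bound, fix $\xi<I(t)/2$, and then $\beta>0$ with $\xi/(\frac12-\beta)<I(t)$. On the event $\Omega_n$ of Lemma 9, write $X_n=G_n\cup Z_n$. Let $Z_n^*$ be the part of $Z_n$ in squares with $z_i>k\varepsilon^{-1/2+\beta}$. The bound on $\operatorname{Ent}(Z_n)$ gives

$$\#Z_n\le\xi s_n,\qquad\#Z_n^*\le\Big(\frac{\xi}{\frac12-\beta}+o(1)\Big)n\sqrt\varepsilon .$$

An edge that lies neither in $G_n$ nor in $Z_n^*$ joins a point of $Z_n$ to a point outside $Z_n^*$. There are at most $C\,\#Z_n\,k\varepsilon^{-1/2+\beta}=o(n^2\varepsilon^2)$ such edges. By Proposition 15, applied to $G_n$ and $Z_n^*$, the event $\Omega_n$ is disjoint from $\{h(X_n)\ge t\}$ for large $n$. Hence $\mathbb P(h(X_n)\ge t)\le e^{-(\xi-o(1))s_n}$. Letting $\xi\uparrow I(t)/2$ completes the proof. ∎
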